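# Foresight, Ties and the Limits of Learning Quantal Response Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nyarko (2001) treats a player's whole sequence of i.i.d. payoff shocks as a type seen at date zero. He proves that myopic Bayesian learning under absolute continuity leads to quantal response equilibrium (QRE) when additive shocks have a continuous density. We show that the density assumption cannot be dropped. Take any two-player game in which neither payoff function is additively separable, and round logit shocks to any sufficiently fine grid of mesh $\eta$. There are beliefs and exact best responses, satisfying absolute continuity, under which play eventually stays at distance of order at least $\sqrt\eta$ from every QRE. The order $\sqrt\eta$ is exact for the time-averaged equilibrium error. Unrounded logit shocks and $\varepsilon$-best responses obey the same square-root law. There we find the sharp constant when the QRE is unique and payoff differences are nondegenerate.

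*JEL Classification Numbers:* C72, C73, D82, D83. *Keywords:* Quantal Response Equilibrium, Bayesian Learning, Foresight, Entropy.

## 1 Introduction

This paper concerns the link that Nyarko (2001) built between rational learning (Kalai and Lehrer (1993)) and quantal response equilibrium (Fudenberg and Kreps (1993), McKelvey and Palfrey (1995)). The link is a change of timing. Instead of seeing one payoff shock per period, a player sees them all before play begins. Nyarko argues that this is harmless because shocks are independent and players are myopic.

In his Additive Shocks Model it is indeed harmless. Shocks have a density, so best responses are almost surely unique. But a player who is ever indifferent can let tomorrow's shocks break today's tie. Her opponents then learn about shocks that have not yet affected payoffs. We ask how far this can carry play, and make three points.

First, convergence to QRE can fail under Nyarko's exact behavioral assumptions, with shocks arbitrarily close to logit. If each player's incentives respond to her opponents' play at every logit QRE, it can fail for *every* sufficiently fine rounding of the shocks. The equilibria need not involve ties. Leaked information creates ties, and these leak enough information to sustain the process forever. Rounding to mesh $\eta$ perturbs the quantal responses by $O(\eta)$, but the worst long-run equilibrium error has order $\sqrt\eta$.

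Second, keep the logit density and allow $\varepsilon$-best responses. Measure the error by the relative entropy of a player's play from her logit response. Without foresight it is eventually $O(\varepsilon^2)$. With foresight its worst long-run average has order $\varepsilon$. If the QRE $\pi_*$ is unique and all of player $i$'s payoff differences respond to her opponents there, the worst case is
$$\Big(1-\sum_a\pi_*^i(a)^2+o(1)\Big)\,\varepsilon .$$

Third, both results come from a general description of long-run play. Learning can sustain any full-support equilibrium preceded by public talk, provided each player reveals less information than the entropy of her own tie-breaking. Up to closure, nothing else is sustainable on average, if beliefs are common, every action is sometimes dominant, and one such equilibrium exists.

The closest earlier work on signaling future states through actions is Gossner, Hernández and Neyman (2006). Our entropy condition is a many-player form of their information constraint, in the version of Cuff and Zhao (2011, Theorem 5.1). Those papers have one informed agent, who is free to sacrifice current payoff, and they control average behavior. Here every player is informed, every action must meet a myopic best-response condition, and beliefs must satisfy absolute continuity over the infinite horizon. Our coding step adapts soft covering and likelihood encoding (Cuff (2013)) and random binning (Yassaee, Aref and Gohari (2014)). Multi-round talk is in the spirit of Aumann and Hart (2003), and we price it by information cost, as in Braverman and Rao (2014). Later learning theorems with smooth responses, such as Hofbauer and Sandholm (2002) and Noguchi (2015), do not involve foresight. We know of no earlier bounds on its effect on myopic learning.

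## 2 The Model with Shocks

### 2.1 The Static Game

There is a finite set $I$ of at least two players. Player $i$ has a finite set $A^i$ of at least two actions. Her payoff is $w^i(a)+e^i(a^i)$. The shocks $e^i\in\mathbb R^{A^i}$ are private and independent across players, with arbitrary Borel laws $r^i$. Write $\mathcal A^i$ for her mixed actions, and $\mathcal A$, $\mathcal A^{-i}$ for the sets of product distributions. The norm $\|\cdot\|$ is total variation. We write $\mathsf H$, $\mathsf I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, in natural units.

Let $B^i_\varepsilon(\beta,e)$ be the set of actions within $\varepsilon$ of optimal at belief $\beta\in\mathcal A^{-i}$ and shock $e$. A rule $\sigma^i(\cdot\mid e)$ is *$\varepsilon$-optimal against $\beta$* if it is supported on $B^i_\varepsilon(\beta,e)$ for every $e$. The tolerance thus applies to each action played.

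In the *logit game* $\Gamma$, the coordinates of the shocks are independent standard Gumbel variables. Any precision parameter is absorbed in $w$. In the *rounded game* $\Gamma_\eta$, each coordinate $x$ is replaced by $\eta\lfloor x/\eta\rfloor$. Define the logit response and the *residual* by
$$Q^i(a\mid\beta)=\frac{\exp w^i(a,\beta)}{\sum_{a'}\exp w^i(a',\beta)},\qquad R^i(\pi)=\mathrm{KL}\big(\pi^i\,\|\,Q^i(\pi^{-i})\big).$$

In $\Gamma$, shifting the payoff of $a$ by $\varepsilon$ gives, with $Q=Q^i(a\mid\beta)$,
$$r^i\{a\in B^i_\varepsilon(\beta,e)\}=\frac{Q\exp\varepsilon}{1-Q+Q\exp\varepsilon}.\tag{1}$$
The same formula with $-\varepsilon$ gives the probability that $B^i_\varepsilon(\beta,e)=\{a\}$. Hence every $\varepsilon$-optimal rule satisfies
$$Q\exp(-\varepsilon)\le\int\sigma^i(a\mid e)\,dr^i\le Q\exp\varepsilon.\tag{2}$$
Also, the set of near ties $T^i_\varepsilon(\beta)=\{e:|B^i_\varepsilon(\beta,e)|\ge2\}$ satisfies, uniformly in $\beta$,
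$$r^i(T^i_\varepsilon(\beta))=\varepsilon\Big(1-\sum_aQ^i(a\mid\beta)^2\Big)+O(\varepsilon^2).\tag{3}$$
An $\varepsilon$-optimal rule in $\Gamma_\eta$ is $(\varepsilon+\eta)$-optimal for the unrounded shock.

Given $\varepsilon$, let $D^i_a$ be the set of shocks at which $B^i_\varepsilon(\beta,e)=\{a\}$ for every $\beta$. We sometimes assume:

**(D)** There is $d>0$ with $r^i(D^i_a)\ge d$ for all $i$ and $a$.

This holds in $\Gamma$ and $\Gamma_\eta$, with a single $d$ for all $\varepsilon,\eta\le1$.

Player $i$ is *responsive* at an interior $\pi$ if some payoff difference $\beta\mapsto w^i(a,\beta)-w^i(a',\beta)$, $a\ne a'$, has nonzero derivative along $\mathcal A^{-i}$ at $\pi^{-i}$. She is *fully responsive* if all of them do. With two players, responsiveness says only that $w^i$ is not the sum of a function of $a^1$ and a function of $a^2$.

### 2.2 Equilibrium Definitions

**Definition 2.1.** *A profile $\pi$ is a $\xi$-QRE if there are rules $\sigma^i$, $\xi$-optimal against $\pi^{-i}$, with $\|\pi-\otimes_i\int\sigma^i dr^i\|\le\xi$. A QRE is a $0$-QRE. The equilibrium error $\operatorname{err}(\pi)$ is the infimum of such $\xi$.*

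An *$\varepsilon$-equilibrium for shock laws $(\rho^i)$* is a profile $\pi$ together with rules $\sigma^i$, $\varepsilon$-optimal against $\pi^{-i}$, such that $\pi^i=\int\sigma^id\rho^i$. One always exists, even for $\varepsilon=0$. Indeed, games with finite action sets, independent types and bounded measurable payoffs have equilibria (Milgrom and Weber (1985)), and dividing $i$'s payoff by $1+\max_a|e^i(a)|$ makes it bounded.

A *conversation* consists of finitely many rounds of simultaneous public announcements from finite sets. Each player draws her announcement independently, from a law that depends on her own shock and on earlier announcements. No incentive constraint is imposed on announcements. Let $p(m)$ be the probability of the transcript $m$, and discard null transcripts.

Given any partial transcript, the shocks are independent. The posterior on $e^i$ has a bounded density relative to $r^i$, and in each round it is updated only by $i$'s own announcement. Let $\rho^i_m$ be the final posterior.

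**Definition 2.2.** *A conversation $\varepsilon$-equilibrium is a conversation together with, for each $m$, an $\varepsilon$-equilibrium $(\pi_m,\sigma_m)$ for $(\rho^i_m)$ in which $\pi_m$ has full support. Player $i$'s cost and gain are*
$$C^i=\mathsf I(e^i;m),\qquad G^i=\mathsf H(a^i\mid e^i,m).$$
*It is self-financing if $C^i<G^i$ for every $i$. Its outcome is the law of $\pi_m$.*

By the chain rule, $C^i$ is the sum over rounds of the conditional mutual information between $e^i$ and $i$'s own announcement.

## 3 The Bayesian Repeated Game

We use Nyarko's framework. Player $i$'s type is $\tau^i=(e^i_1,e^i_2,\dots)$, an i.i.d. sequence with marginal $r^i$. Types are independent across players, and each player sees her own at date zero. Actions are public. After a history $h_{n-1}$, player $i$ uses a mixed action $f^i(\tau^i)(h_{n-1})$. She holds a belief $b^i_n\in\mathcal A^{-i}$ that depends only on $h_{n-1}$. A *Bayesian game* is a specification of these behavior rules and beliefs.

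Let $\mu^*$ be the true law of types and actions. Let $\mu^i$ be the law of $\tau^i$ and the actions when $i$ follows $f^i$ and her opponents play as she believes. The assumptions are:

**(BR$_\varepsilon$)** For each $i$, almost every $\tau^i$ and every history, $f^i(\tau^i)(h_{n-1})$ is supported on $B^i_\varepsilon(b^i_n,e^i_n)$.

**(AC)** For each $i$, the $\mu^*$-law of $\tau^i$ and the actions is absolutely continuous with respect to $\mu^i$.

Nyarko assumes (BR$_0$) and (AC). *Ex ante play* $\pi_n\in\mathcal A$ is the $\mu^*$-law of the date $n$ actions given $h_{n-1}$. Beliefs are *common* if $b^i_n=\hat\pi_n^{-i}$ for a single history-dependent profile $\hat\pi_n$. Players have *no foresight* if their date $n$ behavior does not depend on later shocks. "Almost surely" refers to $\mu^*$ unless stated otherwise. We abbreviate
$$\operatorname{Av}x_n=\limsup_{N\to\infty}\frac1N\sum_{n\le N}x_n.$$

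## 4 Learning and Distance from QRE: The Main Results

Nyarko's Theorem 4.1B states that if the shocks have continuous densities, then (BR$_0$) and (AC) imply $\operatorname{err}(\pi_n)\to0$ almost surely. Our first two theorems each relax one hypothesis.

**Theorem 4.1A.** *(Rounded shocks, exact best responses.)*

*(i) Suppose every player is responsive at every QRE of $\Gamma$. There are $c,\eta_0>0$ with the following property. For every $\eta\in(0,\eta_0)$, some Bayesian game for $\Gamma_\eta$ has common beliefs, satisfies (BR$_0$) and (AC), and almost surely has*
$$\|\pi_n-\pi\|\ge c\sqrt\eta\quad\text{and}\quad\|\hat\pi_n-\pi\|\ge c\sqrt\eta$$
*for all large $n$ and every $c\sqrt\eta$-QRE $\pi$ of $\Gamma_\eta$. In particular, $\liminf\operatorname{err}(\pi_n)\ge c\sqrt\eta$.*

*(ii) For any $w$ and $\eta>0$, every Bayesian game for $\Gamma_\eta$ satisfying (BR$_0$) and (AC) almost surely has*
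$$\operatorname{Av}\operatorname{err}(\pi_n)\le|I|\big(\sqrt{\eta/2}+\exp(\eta)-1\big).$$

**Theorem 4.1B.** *(Logit shocks, $\varepsilon$-best responses.) Consider Bayesian games for $\Gamma$ satisfying (BR$_\varepsilon$) and (AC). All inequalities below hold almost surely.*

*(i) Every such game has $\operatorname{Av}R^i(\pi_n)\le\varepsilon$ for all $i$. There is $c>0$, depending on $w$, such that for all small $\varepsilon>0$ some such game has $\liminf R^i(\pi_n)\ge c\varepsilon$ for all $i$.*

*(ii) Suppose $\Gamma$ has a unique QRE $\pi_*$. Fix $i$ and $\zeta>0$, and put $\kappa=1-\sum_a\pi_*^i(a)^2$. For all small $\varepsilon>0$, every such game has*
$$\operatorname{Av}R^i(\pi_n)\le(\kappa+\zeta)\varepsilon.$$
*If $i$ is fully responsive at $\pi_*$, then for all small $\varepsilon>0$ some such game has*
$$\liminf_nR^i(\pi_n)\ge(\kappa-\zeta)\varepsilon.$$

The lower bounds rest on the first half of a result for general shocks.

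**Theorem 4.2.** *(Long-run play.) Fix $\varepsilon\ge0$ and any shock laws.*

*(i) The outcome of any self-financing conversation $\varepsilon$-equilibrium is the almost sure weak limit of the empirical distribution of $\pi_1,\dots,\pi_N$ in some Bayesian game with common beliefs satisfying (BR$_\varepsilon$) and (AC).*

*(ii) Suppose (D) holds and a self-financing conversation $\varepsilon$-equilibrium exists. In any Bayesian game with common beliefs satisfying (BR$_\varepsilon$) and (AC), every weak limit point of $\frac1N\sum_{n\le N}\operatorname{Law}(\pi_n)$ lies in the closure of the set of outcomes in (i).*

## 5 The Details

This section gives the intermediate results, the intuition and an example. Proofs are in the appendix.

### 5.1 Preliminaries

By the merging theorem of Blackwell and Dubins (1962), (AC) implies that almost surely
$$\|b^i_n-\pi_n^{-i}\|\to0\quad\text{for every }i.\tag{4}$$
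The following benchmark shows that our lower bounds are due to foresight.

**Proposition 5.1.** *Suppose players have no foresight and (BR$_\varepsilon$) and (AC) hold. For any shock laws, $\limsup\operatorname{err}(\pi_n)\le\varepsilon$ almost surely. In $\Gamma$, $\limsup R^i(\pi_n)\le(\exp(\varepsilon)-1)^2$ almost surely.*

With coarse shocks, foresight can make the QRE prediction completely wrong.

**Example 5.1.** Each of two players chooses OUT or a triple $(x,y,k)\in\{0,1\}^3$. OUT pays $0$. A triple pays $1$ if the opponent chooses a triple whose first coordinate is $y$, and pays $-2$ otherwise. The shock is determined by a private fair bit $z$, and subtracts $10$ from every triple with $x\ne z$. Such triples are strictly dominated. In a QRE, a guess $y$ is therefore right with probability at most $1/2$, so the unique QRE is (OUT, OUT).

Let $k^j_n$ be the last coordinate of $j$'s date $n$ action, read as $0$ if she played OUT or if $n=0$. Player $i$ plays $(z^i_n,k^j_{n-1},z^i_{n+1})$. At date 1 she expects $(x',0,k')$, where $x'=0$ with probability $0.9$ and $k'$ is an independent fair bit. At later dates she expects $(k^j_{n-1},k^i_{n-1},k')$ with $k'$ fair.

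These are exact best responses. Forecasts are correct from date 2 on, and (AC) holds with density at most $5$. Yet OUT is never played.

### 5.2 How Much Can Leak

Let $W^i(a\mid\beta)=r^i\{a\in B^i_\varepsilon(\beta,e)\}$. These numbers sum to more than one exactly when ties or near ties have positive probability.

**Proposition 5.2.** *Under (D) and (BR$_\varepsilon$), almost surely*
$$\operatorname{Av}\sum_a\pi^i_n(a)\log\frac{\pi^i_n(a)}{W^i(a\mid b^i_n)}\le0.$$

This gives the upper bounds in Theorems 4.1A and 4.1B.

### 5.3 Sustaining the Leak

The next result strengthens Theorem 4.2(i).

**Proposition 5.3.** *Given a self-financing conversation $\varepsilon$-equilibrium, there is a Bayesian game satisfying (BR$_\varepsilon$) and (AC) with common beliefs $\hat\pi_n=\pi_{m_n}$, where the transcript $m_n$ is a function of $h_{n-1}$. Almost surely $\|\pi_n-\hat\pi_n\|\to0$, and each $m$ has limiting frequency $p(m)$.*

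The players use the ties in one block of dates to hold conversations about later blocks. Finitely many mistaken forecasts start the process. If the code misbehaves they start again, and almost surely this happens only finitely often.

### 5.4 Creating Ties

A player can move her ex ante play to a prescribed nearby point at a cost of second order.

**Proposition 5.4.** *(Steering.) Let player $i$'s current posterior $\rho$ satisfy $\rho(D^i_a)\ge d/4>0$ for all $a$. Let $\sigma$ be $\varepsilon$-optimal against some belief, and let $\tilde x\in\mathcal A^i$ be within $\xi$ of $\int\sigma\,d\rho$. If $0<\theta\le1/2$ and $4\xi/d\le\theta$, she has a GO/STOP announcement such that:*

*(a) GO has probability $1-\theta$, and after GO the rule $\sigma$ induces exactly $\tilde x$;*

*(b) each new posterior has a density relative to $\rho$ that is within $4\xi/(d\theta)$ of $1$;*

*(c) the cost is at most $16\xi^2/(d^2\theta)$.*

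This explains the square root. In $\Gamma_\eta$, a move of order $\eta$ puts an opponent's payoff difference on the grid. The move costs order $\eta^2$, and it gives her ties worth order $\eta$ in entropy. She spends that entropy on tilting the posterior about her own shock. A tilt of size $t$ costs order $t^2$, so she can afford $t$ of order $\sqrt\eta$.

The sharp constant needs one more idea. By (3), near ties directly yield only about $\kappa\varepsilon\log2$. But a player can hint at where her near ties lie, and her opponents can steer there. This doubles their frequency, at a cost of $(2\log2-1)\kappa\varepsilon$. The net yield is $\kappa\varepsilon$, which matches Proposition 5.2.

## 6 Conclusion

For myopic players, the timing of shocks is irrelevant when best responses are almost surely unique. It can matter when ties are possible, however rare they are. Nyarko's general Theorem 4.1A asserts approximate equilibrium relative to the current *posterior* on types. Our results show that the posterior cannot be replaced by the prior, even for i.i.d. additive shocks arbitrarily close to logit.

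The lower bounds are worst cases over beliefs and tie-breaking. They delimit what best responses and absolute continuity imply, and do not claim that typical learners use such codes. We have not determined the sharp constant for rounded shocks.

## 7 Appendix: The Proofs

### 7.1 Proof of Proposition 5.1

Without foresight, $e^i_n$ is independent of $h_{n-1}$. So $\pi^i_n=\int\sigma\,dr^i$, where $\sigma$ is the law of $a^i_n$ given $h_{n-1}$ and $e^i_n$. This rule is $\varepsilon$-optimal against $b^i_n$. By (4), for each $\xi>\varepsilon$ it is eventually $\xi$-optimal against $\pi_n^{-i}$. This proves the first claim. In $\Gamma$, (2) and the inequality $\mathrm{KL}\le\chi^2$ then give $R^i(\pi_n)\le(\exp(\xi)-1)^2$. ∎

### 7.2 Proof of Proposition 5.2 and of the Upper Bounds

For a fixed history $h_N$, define, with expectation over $\tau^i$,
$$P^i(h_N)=\mathbb E\prod_{n\le N}f^i(\tau^i)(h_{n-1})(a^i_n).$$
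Independence of types gives $\mu^*(h_N)=\prod_iP^i(h_N)$ and $\pi^i_n(a^i_n)=P^i(h_n)/P^i(h_{n-1})$. The integrand is at most one. It vanishes unless $a^i_n\in B^i_\varepsilon(b^i_n,e^i_n)$ for all $n\le N$, and for fixed $h_N$ these events are independent. Therefore
$$\sum_{n\le N}\log\frac{\pi^i_n(a^i_n)}{W^i(a^i_n\mid b^i_n)}\le0.$$
Since $d\le W^i\le1$ and $x\log^2x$ is bounded on $[0,1]$, the summands have uniformly bounded conditional second moments. The strong law for martingale differences proves the proposition.

In $\Gamma$, (1) and the inequality $1-Q+Q\exp\varepsilon\ge\exp(\varepsilon Q)$ give $\log(W^i/Q)\le\varepsilon(1-Q)$. Using (4) to replace $b^i_n$ by $\pi_n^{-i}$, we obtain
$$\operatorname{Av}R^i(\pi_n)\le\varepsilon\operatorname{Av}V^i(\pi_n),\qquad V^i(\pi)=1-\sum_a\pi^i(a)Q^i(a\mid\pi^{-i}).\tag{5}$$
As $V^i\le1$, this is the upper bound in Theorem 4.1B(i).

If the QRE is unique, the continuous function $\sum_jR^j$ vanishes only at $\pi_*$. By compactness, $V^i\le\kappa+\zeta/2+M\sum_jR^j$ for some constant $M$. Then (5) gives $\operatorname{Av}R^i(\pi_n)\le\varepsilon(\kappa+\zeta/2+M|I|\varepsilon)$. This yields the upper bound in Theorem 4.1B(ii).

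Finally, exact best responses in $\Gamma_\eta$ are $\eta$-best responses for the unrounded shocks, so $\operatorname{Av}R^i(\pi_n)\le\eta$. By (2) and Pinsker's inequality, the error in $\Gamma_\eta$ satisfies
$$\operatorname{err}(\pi)\le\sum_i\Big(\sqrt{R^i(\pi)/2}+\exp(\eta)-1\Big).$$
Concavity of the square root gives Theorem 4.1A(ii). ∎

### 7.3 Proof of Proposition 5.3

**Step 1: A coding lemma.** Let $\rho$ and $\lambda$ be laws of $x$ and $y$, and let $\sigma(a\mid x)$ be a kernel to a finite set. Let $\nu$ be a law on a finite set of messages $z$. Let $\varphi_z$ be probability densities relative to $\lambda$ with $\sum_z\nu(z)\varphi_z=1$. For a map $F$ from actions to messages, put
$$Z(x,y)=\sum_a\sigma(a\mid x)\varphi_{F(a)}(y),\qquad f_F(a\mid x,y)=\frac{\sigma(a\mid x)\varphi_{F(a)}(y)}{Z(x,y)},$$
with $f_F=\sigma$ where $Z=0$. Let $\delta(F)$ be the distance between the laws
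$$\rho(dx)\lambda(dy)f_F(a\mid x,y)\quad\text{and}\quad\rho(dx)\sigma(a\mid x)\varphi_{F(a)}(y)\lambda(dy).\tag{6}$$

*Claim. If the values $F(a)$ are drawn independently from $\nu$, then for every $u>0$,*
$$\mathbb E\,\delta(F)\le\Pr\{\sigma(a\mid x)\varphi_z(y)>u\}+\sqrt u/2.\tag{7}$$
*Here $(x,a)\sim\rho\sigma$ and, independently, $(z,y)\sim\nu(z)\varphi_z(y)\lambda(dy)$.*

To prove this, note that the second law in (6) has density $Z$ relative to the first. Thus $\delta(F)=\frac12\int|Z-1|\,d\rho\,d\lambda$. For fixed $(x,y)$, $Z$ is a sum of independent nonnegative terms with total mean one. Write $Z=Z'+Z''$, where $Z'$ collects the terms not exceeding $u$. Then $\operatorname{Var}Z'\le u$, so $\mathbb E|Z-1|\le\sqrt u+2\mathbb EZ''$. The integral of $\mathbb EZ''$ is the probability in (7).

**Step 2: One attempt.** Let the conversation have $K$ rounds. Divide time into *start-up blocks* $l=1-K,\dots,0$ of length $L'$, followed by blocks $l\ge1$ of length $L_l=(L+l)^2$. The integers $L$ and $L'$ are chosen below.

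Every date carries a public *label* and, for each player, a *reference law* for its shock.

- In each start-up block the labels are fixed complete transcripts, each occurring equally often. The reference law is $r^i$.
- At later dates the label is a partial transcript, initially empty. The reference law is the posterior given that partial transcript.

At the end of block $l$, for $k=1,\dots,K$, each label in block $l+K+1-k$ will be extended by round $k$, provided that block index is positive. Thus all labels $m_n$ of a block are complete when it begins. The common belief at date $n$ is $\pi_{m_n}$.

For player $i$ in block $l$, apply Step 1 with the following data.

- The variable $x$ lists her shocks in block $l$, and $y$ lists her shocks at the dates whose labels are being extended. The laws $\rho$ and $\lambda$ are the products of the reference laws.
- The action $a$ is her string of actions in the block, and $\sigma(a\mid x)=\prod_n\sigma^i_{m_n}(a_n\mid e^i_n)$.
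- The message $z$ lists her next announcement for each label being extended. The law $\nu$ is the product of the announcement laws given the current labels.
- The density $\varphi_z$ is that of the updated product posterior relative to $\lambda$.

A *code* specifies a map $F$ for each player, block and configuration of labels. Given a code, the player draws her string from $f_F$. At the end of the block, everyone extends the labels using the messages $F(a)$ of all players.

To obtain a behavior rule, condition $f_F$ on her earlier actions in the block, and use $\sigma^i_{m_n}$ after a null prefix. Since $f_F$ charges only strings charged by $\sigma$, (BR$_\varepsilon$) holds after every history. Let $P$ be the resulting law of the action sequence.

**Step 3: Choosing the code.** Define an ideal law $\Phi$ of the action sequence. Labels are updated by the code as above. Within a block, given the past, the actions are independent across players and dates. The law of $a^i_n$ is the integral of $\sigma^i_{m_n}$ against the reference law.

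Let $P_l$ be the hybrid law that follows $\Phi$ before block $l$, then draws all remaining shocks independently from their reference laws, and then follows the actual behavior rules. We have $P_{1-K}=P$. Given the history before block $l$, the laws $P_l$ and $P_{l+1}$ differ only in replacing, for each player, the first law in (6) by the second. Moreover, $P_l$ agrees with $\Phi$ before block $l$. Hence
$$\|P-\Phi\|\le\sum_{l,i}\mathbb E_\Phi\,\delta(F^i_l),\tag{8}$$
where $F^i_l$ is the map in use.

Now draw all the maps independently as in Step 1, and generate actions by $\Phi$. The maps for block $l$ are independent of the earlier labels and of the actions in block $l$. Consequently, the labels of dates after start-up evolve as independent copies of the conversation.

Take $l\ge1$ and average (7) over the labels. The probability there becomes $\Pr\{S>\log u\}$, where $S$ is a sum of independent terms of two kinds:

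- $L_l$ copies of $\log\sigma^i_m(a^i\mid e^i)$, each with mean $-G^i$;
- for each $k$, $L_{l+K+1-k}$ copies of the log density of $i$'s posterior after round $k$ relative to her preceding posterior. Each has mean $C^i_k\ge0$, where $\sum_kC^i_k=C^i$.

Each term $X$ is bounded above and satisfies $\mathbb E\exp(-X)<\infty$. It therefore has finite variance.

Choose $\gamma>0$ with $G^i-C^i\ge3\gamma$ for all $i$. For large $L$ we have $\mathbb ES\le-2\gamma L_l$ for all $l\ge1$, and $\operatorname{Var}S=O(L_l)$. With $u=\exp(-\gamma L_l)$, Chebyshev's inequality bounds the average of (7) by $O(1/L_l)$. Fix $L$ so large that the blocks $l\ge1$ contribute less than $1/4$ to the expectation of (8).

In a start-up block, the terms of the first kind are evaluated under $r^i$. Since $G^i>0$ and $\rho^i_m\ll r^i$, some $\sigma^i_m$ randomizes on a set of positive $r^i$-measure. These terms therefore have total mean at most $-\gamma'L'$, for some $\gamma'>0$, and total variance $O(L')$. The terms of the second kind do not depend on $L'$. With $u=\exp(-\gamma'L'/2)$ and $L'$ large, the start-up blocks also contribute less than $1/4$.

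By the strong law and Fubini's theorem, for almost every code the labels have limiting frequencies $p(m)$, $\Phi$-almost surely. Fix such a code with $\|P-\Phi\|<1/2$.

**Step 4: Restarting.** Let $\hat\Phi$ be the law whose date $n$ conditional distribution is the belief $\pi_{m_n}$. Its conditionals differ from those of $\Phi$ only during start-up. There both have full support, because $\rho^i_m\ll r^i$. So $\hat\Phi$ and $\Phi$ are equivalent, and $P$ is not singular to $\hat\Phi$.

The ratio $Y_N=P(h_N)/\hat\Phi(h_N)$ is a nonnegative $\hat\Phi$-martingale, so it is bounded $\hat\Phi$-almost surely. Hence the event $E=\{\sup_NY_N\le M\}$ has positive $P$-probability for some $M$. Checking on cylinders gives $P(\,\cdot\cap E)\le M\hat\Phi$. The frequency property therefore holds $P$-almost surely on $E$.

The Bayesian game is now as follows. Run an attempt. If $Y$ exceeds $M$, finish the current block. For the dates of the next $K$ blocks, use the beliefs $\pi_m$ and rules $\sigma_m$ of one fixed transcript. Then begin a new attempt.

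No shock from that date on has yet been consulted. So each attempt has conditional law $P$, and continues forever with probability $P(E)>0$. Almost surely there is a last attempt, and the limiting frequencies are $p(m)$.

**Step 5: Absolute continuity.** Put
$$X^j_N=\prod_{n\le N}\hat\pi^j_n(a^j_n)/\pi^j_n(a^j_n).$$
Each $X^j$ is a positive $\mu^*$-supermartingale, so it has a finite limit. The product $\prod_jX^j_N$ is almost surely bounded away from zero: finitely many dates precede the last attempt, and during it $Y\le M$. Hence every $X^j$ has a positive limit.

On the $\sigma$-field generated by $(\tau^i,h_N)$, the density of $\mu^*$ relative to $\mu^i$ is $\prod_{j\ne i}1/X^j_N$. This is almost surely bounded in $N$. Restricted to the event that it never exceeds $M'$, the measure $\mu^*$ is at most $M'\mu^i$. Letting $M'\to\infty$ gives (AC). Finally, (4) gives $\|\pi_n-\hat\pi_n\|\to0$. ∎

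### 7.4 Proof of Proposition 5.4

Let $x=\int\sigma\,d\rho$ and
$$\psi=\sum_a\big(\tilde x(a)-x(a)\big)\mathbf 1_{D^i_a}/\rho(D^i_a).$$
The sets $D^i_a$ are disjoint, so $|\psi|\le4\xi/d\le\theta$. Also $\int\psi\,d\rho=0$. Announce GO with probability $(1-\theta)(1+\psi(e))$.

The posterior densities are $1+\psi$ after GO and $1-(1-\theta)\psi/\theta$ after STOP, which gives (b). Since $\sigma$ plays $a$ on $D^i_a$, (a) follows. By $\mathrm{KL}\le\chi^2$, the cost is at most $\frac{1-\theta}{\theta}\int\psi^2d\rho$, which gives (c). ∎

### 7.5 Proof of the Lower Bounds in Theorems 4.1A(i) and 4.1B(i)

By Proposition 5.3, it suffices to construct self-financing conversation equilibria in which *every* $\pi_m$ has a large error. All posteriors below charge every $D^i_a$, so full support is automatic.

Write $\delta=\varepsilon$ in $\Gamma$ and $\delta=\eta$ in $\Gamma_\eta$. A *permitted* rule is $\varepsilon$-optimal in the first case and exactly optimal in the second. Let $\delta$ be small and $0<t\le\sqrt\delta$. Constants depend only on the payoffs $w$, and not on $t$ or $\delta$.

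**The tilt.** For each $i$, fix an action $a_0^i$. Put $D=D^i_{a_0^i}$ and $g^i=\mathbf 1_D/r^i(D)-1$. In round 1, player $i$ announces $s^i=\pm1$ with probability $(1+s^itg^i(e^i))/2$. Her posterior becomes
$$\rho^i_s=(1+s^itg^i)r^i=(1-s^it)r^i+s^it\,r^i(\cdot\mid D).$$
Its density lies in $[1/2,3/2]$, and the cost is at most $t^2/d^2$.

By (2), under any posterior within $O(\delta)$ of $\rho^i_s$, a permitted rule against $\beta$ induces
$$(1-s^it)Q^i(\beta)+s^it\,\mathbf 1_{a^i_0}+O(\delta).\tag{9}$$
Since $1-Q^i(a_0^i\mid\beta)\ge d$, every equilibrium $\pi$ in permitted rules for such posteriors satisfies
$$\|\pi^i-Q^i(\pi^{-i})\|\ge dt-O(\delta)\quad\text{for all }i.\tag{10}$$

**The logit game.** End the conversation after round 1. Let each player mix uniformly over her $\varepsilon$-best responses. The induced play is continuous in beliefs, because the posteriors have densities. Brouwer's theorem gives an $\varepsilon$-equilibrium of this form for each $s$.

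By (3), $G^i\ge c_0\varepsilon$ for a constant $c_0>0$. Take $t=c_1\sqrt\varepsilon$, with $0<c_1\le1$ and $c_1^2/d^2<c_0$. The equilibrium is then self-financing. By (10) and Pinsker's inequality, $R^i(\pi_m)\ge c\varepsilon$ for all $i$ and $m$. This completes Theorem 4.1B(i).

**The rounded game.** For each $s$, choose an exact equilibrium $\pi(s)$ for $(\rho^i_s)$. By (9), its distance from the set of QRE of $\Gamma$ tends to zero with $\eta$. That set is compact and interior. By responsiveness, throughout a neighborhood of it each player has some payoff difference whose gradient has norm at least a fixed positive constant.

In round 2, player 1 names a player $j$ uniformly at random, independently of her shock. This costs nothing. Payoff differences are polynomials, so a move of size $O(\eta)$ along the gradient changes one of $j$'s payoff differences by more than $\eta$. By the intermediate value theorem, there are $\tilde\pi$ within $O(\eta)$ of $\pi(s)$ and $a\ne a'$ with
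$$z:=w^j(a,\tilde\pi^{-j})-w^j(a',\tilde\pi^{-j})\in\eta\mathbb Z.$$

Both $a$ and $a'$ are then exact best responses to $\tilde\pi^{-j}$ with $r^j$-probability at least a constant times $\eta$. To see this, let $\omega$ bound all payoff differences, and impose three conditions on the unrounded shock:

- $e(a)\in[0,1]$;
- $e(a')$ lies in the grid cell of $e(a)$ translated by $z$;
- all other coordinates are below $-\omega-1$.

These conditions produce the tie, and the Gumbel density is bounded below on bounded intervals.

Let $\sigma^i$ mix uniformly over the exact best responses to $\tilde\pi^{-i}$. Apply (9) to this rule and to the equilibrium rule at $\pi(s)$. This shows that $\int\sigma^id\rho^i_s$ is within $O(\eta)$ of $\pi(s)^i$, and hence of $\tilde\pi^i$.

In round 3, each player steers to $\tilde\pi^i$ using Proposition 5.4 with $\theta=1/2$. If all say GO, which has probability $2^{-|I|}$, they play the exact equilibrium $(\tilde\pi,\sigma)$. Otherwise they play any exact equilibrium for their posteriors.

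Each player is named with probability $1/|I|$, and all final posterior densities exceed $1/4$. Therefore
$$G^i\ge c_0\eta,\qquad C^i\le t^2/d^2+O(\eta^2)$$
for a constant $c_0>0$. With $t=c_1\sqrt\eta$ and $c_1$ small, the equilibrium is self-financing. Steering changes posteriors by $O(\eta)$. So (10) gives $\|\pi_m^i-Q^i(\pi_m^{-i})\|\ge c_2\sqrt\eta$ for every $m$, with $c_2>0$.

By (2), any $\xi$-QRE $\pi$ of $\Gamma_\eta$ has
$$\|\pi^i-Q^i(\pi^{-i})\|\le\xi+\exp(\xi+\eta)-1.$$
The left side is Lipschitz in $\pi$. Hence, for a small constant $c$ and all small $\eta$, each $\pi_m$ is at least $2c\sqrt\eta$ from every $c\sqrt\eta$-QRE. Proposition 5.3 now gives Theorem 4.1A(i). ∎

### 7.6 Proof of the Lower Bound in Theorem 4.1B(ii)

We may assume $\zeta<\kappa$. Put $t^2=2(\kappa-\zeta/2)\varepsilon$, and fix a large integer $J$. Asymptotic notation refers to $\varepsilon\to0$ with $J$ fixed.

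**Round 1: The tilt.** Choose $\gamma:A^i\to\mathbb R$ with mean zero and variance one under $\pi^i_*$. Let $g(e)$ be the value of $\gamma$ at the best response to $\pi_*^{-i}$ under shock $e$. Then $g$ has mean zero and variance one under $r^i$.

Player $i$ alone announces $s=\pm1$, with probability $(1+stg(e))/2$. Her posterior is $\rho_s=(1+stg)r^i$. The cost is $t^2/2+O(t^4)$.

*Claim. If $\pi$ is any $\varepsilon$-equilibrium for posteriors within $o(\sqrt\varepsilon)$ of $(\rho_s,r^{-i})$, then*
$$\pi\to\pi_*\quad\text{and}\quad R^i(\pi)=t^2/2+o(\varepsilon).\tag{11}$$

Indeed, by (3), an $\varepsilon$-optimal rule agrees with the best response outside a set of prior probability $O(\varepsilon)$. So $\pi^j=Q^j(\pi^{-j})+o(\sqrt\varepsilon)$ for $j\ne i$, and
$$\pi^i(a)=Q^i(a\mid\pi^{-i})+st\int_{\{a\in B^i_0(\pi^{-i},e)\}}g\,dr^i+o(\sqrt\varepsilon).$$
Uniqueness of the QRE gives $\pi\to\pi_*$. The integral therefore tends to $\pi^i_*(a)\gamma(a)$. The second-order expansion of relative entropy gives $R^i(\pi)=\frac{t^2}2\sum_a\pi^i_*(a)\gamma(a)^2+o(\varepsilon)$, which proves the claim.

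**Round 2: The hint.** Let $\pi(s)$ be an exact equilibrium for $(\rho_s,r^{-i})$. By full responsiveness, there is a tangent vector $v$ along which every payoff difference of $i$ has derivative at least $3$ in absolute value at $\pi_*^{-i}$. To find it, avoid finitely many hyperplanes and rescale. Put
$$\beta_k=\pi(s)^{-i}+k\varepsilon v,\qquad k=1,\dots,J.$$

For small $\varepsilon$, each payoff difference changes by more than $2\varepsilon$ between $\beta_k$ and $\beta_{k'}$ when $k\ne k'$. So at a given shock, no pair of actions can both be $\varepsilon$-best responses at two of these beliefs. Near ties for two different pairs occur together with probability $O(\varepsilon^2)$, because the shock coordinates are independent with bounded densities. By (3), the disjoint sets
$$T_k=T^i_\varepsilon(\beta_k)\setminus\bigcup_{k'\ne k}T^i_\varepsilon(\beta_{k'})$$
therefore satisfy $\rho_s(T_k)=\kappa\varepsilon+o(\varepsilon)$. Let $T$ be their union.

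Player $i$ announces $k$ with probability $(1+\mathbf 1_{T_k}-\mathbf 1_T/J)/J$. The cost is at most the expected relative entropy of this lottery from the uniform one. That equals $c_J\kappa\varepsilon+o(\varepsilon)$, where
$$c_J=\big(2-\tfrac1J\big)\log\big(2-\tfrac1J\big)+(J-1)\big(1-\tfrac1J\big)\log\big(1-\tfrac1J\big).$$
Note that $c_J\to2\log2-1$ as $J\to\infty$. After announcing $k$, her posterior is within $O(\varepsilon)$ of $\rho_s$, and it gives $T_k$ mass $(2-1/J)\kappa\varepsilon+o(\varepsilon)$.

**Round 3: Steering.** The target is $\tilde\pi=(\pi(s)^i,\beta_k)$. Let $\sigma^j$ mix uniformly over $B^j_\varepsilon(\tilde\pi^{-j},e)$. By (3), this rule agrees with the best response to $\pi(s)^{-j}$ outside a set of probability $O(\varepsilon)$. The play it induces is thus within $O(\varepsilon)$ of $\tilde\pi^j$.

Every player steers to her target, with $\theta=\varepsilon^{1/4}$. This costs $O(\varepsilon^{7/4})$ and multiplies posterior densities by $1+O(\varepsilon^{3/4})$. With probability $1-o(1)$ all say GO, and they play $(\tilde\pi,\sigma)$. Otherwise they play any exact equilibrium. All posteriors charge every $D^j_a$, so play has full support.

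For $j\ne i$, (3) shows that $G^j$ is at least a constant times $\varepsilon$, while $C^j=o(\varepsilon)$. For player $i$,
$$G^i-C^i\ge\Big[\big(2-\tfrac1J\big)\log2-c_J\Big]\kappa\varepsilon-(\kappa-\zeta/2)\varepsilon-o(\varepsilon).$$
The bracket tends to $1$ as $J\to\infty$. So the equilibrium is self-financing for large $J$ and small $\varepsilon$. By (11), every transcript has $R^i(\pi_m)\ge(\kappa-\zeta)\varepsilon$. Proposition 5.3 completes the proof. ∎

### 7.7 Proof of Theorem 4.2

Part (i) is contained in Proposition 5.3. We prove part (ii).

**Step 1: The information constraint.** The shocks are independent over time, and given $h_{n-1}$ the actions $a^{-i}_n$ are independent of $(\tau^i,a^i_n)$. Hence
$$\sum_{n\le N}\mathsf I(e^i_n;h_{n-1},a^i_n)\le\mathsf I(\tau^i;h_N)=\sum_{n\le N}\mathsf I(\tau^i;a^i_n\mid h_{n-1})\le\sum_{n\le N}\mathsf H(a^i_n\mid h_{n-1}).$$
Expanding the left side by the chain rule gives
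$$\sum_{n\le N}\mathsf I(e^i_n;h_{n-1})\le\sum_{n\le N}\mathsf H(a^i_n\mid e^i_n,h_{n-1}).\tag{12}$$

**Step 2: Repairing forecast errors.** Fix $h=h_{n-1}$. Let $q^i$ be the conditional law of $(e^i_n,a^i_n)$ given $h$, and let $\rho^i$ be its shock marginal. By (D), player $i$'s actions along $h$ are forced on an event that has positive probability and is independent of $e^i_n$. So every history has positive probability, and $\rho^i$ dominates a positive multiple of $r^i$. It follows that $\pi_n$ has full support, and by (AC) so does $\hat\pi_n$.

Fix $\alpha\in(0,1/2)$. Call $(n,h)$ *good* if $\|\pi^i_n-\hat\pi^i_n\|\le\alpha d/2$ for all $i$. At a good pair, define
$$\hat q^i(\cdot,a)=\min\Big\{1,\frac{\hat\pi^i_n(a)}{\pi^i_n(a)}\Big\}q^i(\cdot,a)+\big(\hat\pi^i_n(a)-\pi^i_n(a)\big)^+\,r^i(\cdot\mid D^i_a).$$
Its action marginal is $\hat\pi^i_n$, and it uses only $\varepsilon$-best responses to $\hat\pi_n^{-i}$. So $\hat q$ defines an $\varepsilon$-equilibrium for its shock marginals $\hat\rho^i$. Each $\hat\rho^i$ dominates a positive multiple of $r^i$ and satisfies
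$$\hat\rho^i\le\rho^i+(\alpha/2)r^i.\tag{13}$$

The laws $q^i$ and $\hat q^i$ have a common part of mass at least $1-\alpha$. Conditioning on the indicator of that part gives
$$\mathsf H_{\hat q^i}(a\mid e)\ge\mathsf H_{q^i}(a\mid e)-\alpha\log|A^i|-\mathsf H_2(\alpha),\tag{14}$$
where $\mathsf H_2$ is binary entropy.

**Step 3: The conversation.** Player 1 announces a uniformly drawn $n\le N$. Each player privately simulates a type. With probability $1-\alpha$ she puts her actual shock in position $n$, and otherwise she puts a fresh draw there. All other positions are fresh draws. The players then announce the actions that their behavior rules generate at dates $1,\dots,n-1$. Integrating out the private randomization, and padding with null rounds, makes this a conversation.

The transcript $(n,h)$ has probability $\mu^*(h)/N$. It gives the posterior $\bar\rho^i=(1-\alpha)\rho^i+\alpha r^i$. By convexity of relative entropy, the cost so far is at most $\frac1N\sum_{n\le N}\mathsf I(e^i_n;h_{n-1})$.

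At a good pair, each player next says GO with probability $(1-\alpha)\,d\hat\rho^i/d\bar\rho^i$, which is at most one by (13). GO has total probability $1-\alpha$ and produces the posterior $\hat\rho^i$. After STOP the posterior dominates $r^i/2$. This round costs at most $\mathsf H_2(\alpha)$.

If all say GO, they play $\hat q$. At every other transcript they play any exact equilibrium. Every posterior dominates a positive multiple of $r^i$, so (D) ensures full support.

By (4), the probability of a pair that is not good tends to zero as $N\to\infty$. Let $N\to\infty$ along a subsequence giving the limit point in question, and then let $\alpha\to0$. The outcomes of these conversation equilibria approach that limit point. By (12) and (14), they satisfy $G^i-C^i\ge-o(1)$ for every $i$.

Finally, let an initial public lottery select, with small probability, the self-financing equilibrium that exists by hypothesis. Costs, gains and outcomes are linear in this probability. It can therefore tend to zero slowly enough that every $G^i-C^i$ is strictly positive. ∎
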